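# The Number of Crossover Periods Needed to Identify a Path-Specific Effect Is a Chromatic Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Mediation analysis asks how much of an effect travels along chosen causal paths. Shpitser (2013) showed that if the causal diagram has a recanting district, no collection of experiments that use each unit once can answer this question. We determine what can be learned when a unit is used $k$ times, with a washout between uses. We allow unobserved confounding, any set of paths, mediators that can be encouraged but not set, and disturbances that change between periods. From these ingredients we construct a *recanting graph*, and prove that the effect is nonparametrically identified from $k$ periods if and only if this graph is $k$-colorable. The recanting district criterion is the case $k=1$. A second criterion of the same form holds without cross-world independence assumptions. We then show that, with perfect washout and no unobserved confounding, two periods identify a decomposition of the total effect into all of its individual paths. With districts of size $d$ and mediators that can be set, $d+1$ periods suffice, and this is optimal within a factor of two.

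---

A randomized trial can show that a treatment changes an outcome, but it does not show by which route. Questions about routes are formalized by natural direct and indirect effects (Robins & Greenland, 1992), and more generally by path-specific effects (Pearl, 2001). These describe what would happen if a treatment were active along some causal paths and held at baseline along the rest.

Many such effects are out of reach of ordinary experiments. Avin, Shpitser, and Pearl (2005) found the obstruction in diagrams without hidden variables, the recanting witness. Shpitser (2013) found the general obstruction, the recanting district, and proved that in its presence even the full collection of interventional distributions leaves the effect undetermined. A split of the total effect into its individual paths is therefore usually unidentified as soon as there are two mediators (Daniel et al., 2015). Identified effects are not free of difficulty either, since they rest on independence between counterfactuals from different hypothetical worlds (Robins & Richardson, 2010). Much later work responds by changing the estimand (VanderWeele et al., 2014; Díaz, 2024), which can cost it its mediational meaning (Miles, 2023).

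Another response, which Shpitser (2013) mentions in passing, is to return the unit to its initial state and treat it again. Robins and Greenland (1992) and Imai, Tingley, and Yamamoto (2013) showed that a two-period crossover experiment can identify the natural effects through one mediator. Regression methods for such designs are given by Judd, Kenny, and McClelland (2001) and Josephy et al. (2015). These results do not say which path-specific effects can be rescued in this way, or how many periods they require.

Two general theories come close to this question. Raghavan and Bareinboim (2025, 2026) characterize the counterfactual distributions that can be sampled when each mechanism acts on a unit once, and study identification from a supplied list of counterfactual distributions. Weinstein and Blei (2024), Ejaz and Bareinboim (2026), and Rabel and Runge (2026) give identification methods for models in which mechanisms are repeated. Neither line of work determines the number of periods that an effect needs.

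This paper has two goals. The first is to determine that number, for every diagram and every set of paths. It turns out to be the chromatic number of a graph read off the diagram. The second is to use this result to show that a full nonparametric path analysis can be carried out with few periods.

We begin with three examples. We then define models and experiments with several periods, state the criterion and its consequences, and conclude. All proofs are in the appendix.

## Mediation Analysis Using Crossover Experiments

Write $a$ for the active value of a treatment $A$, and $a'$ for its baseline value.

**One confounded mediator.** Suppose $A\to M\to Y$ and $A\to Y$, and suppose a hidden trait of the unit affects both $M$ and $Y$. Then $\{M,Y\}$ is a recanting district for $Y(a,M(a'))$. The design of Imai et al. (2013) gives $a'$ in the first period and records $M$. In the second period it gives $a$, sets $M$ to the recorded value, and records $Y$. This works even if both variables have fresh noise in each period, as long as their common cause stays fixed. We will see that if $M$ cannot be set, no finite number of periods is enough.

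**Two confounded mediators.** Suppose $A$ affects $Y$ directly and through $M_1$ and $M_2$. Neither mediator causes the other, but the two share a hidden trait that does not affect $Y$ directly. The effect through $M_1$ again has a recanting district. This time only the treatment has to be set. If a unit receives $a$ and then $a'$, and superscripts denote periods, we have

$$
p\big(Y(a',M_1(a),M_2(a'))=y\big)=\sum_{m_1,m_2}p(y\mid a',m_1,m_2)\,p(M_1^1=m_1,\,M_2^2=m_2).
$$

**A single path.** Suppose each of $A,M_1,M_2,Y$ causes all later variables in this list, and a hidden trait affects the last three. The effect along $A\to M_1\to M_2\to Y$ involves

$$
Y\big(a',\,M_1(a'),\,M_2(a',M_1(a))\big).
$$

The response $M_1(a)$ needs a period with active treatment, while the responses of $M_2$ and $Y$ need baseline treatment. The latter two also need different values of $M_1$. These three responses are pairwise incompatible, which suggests that three periods are required. To prove this, we must rule out every indirect way of combining two-period experiments.

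## Potential Outcomes Over Several Periods

### Functional Models with Washout

Let $\mathcal G$ be an acyclic directed mixed graph on nodes $V$, each with a finite state space. Fix disjoint sets $A$ of treatments and $Y$ of outcomes. Let $V^*$ consist of $Y$ and the nodes with a directed path to $Y$ that avoids $A$. Every parent of a node of $V^*$ lies in $V^*\cup A$. By a *district* we always mean a connected component of the bidirected edges within $V^*$.

To describe the washout, we mark each bidirected edge as *stable* or *transient*. Two nodes may be joined by both kinds. We also mark each node as *steady* or *noisy*. The endpoints of transient edges are noisy.

A *model* has mutually independent hidden variables of two kinds.

- A stable variable is drawn once per unit. Its children are pairwise joined by stable edges.
- A transient variable is drawn afresh, from the same law, in every period. Its children are noisy, and are pairwise joined by transient edges.

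Hidden variables with a single child are allowed, and their state spaces are unrestricted.

In period $j$, node $v$ has a *response table* $f_v^j$. This is a fixed function of the values of its hidden parents in that period. The entry $f_v^j(c,e)$ is the value $v$ takes when its parents have values $c$ and it receives *encouragement* $e\in\{0,\dots,k\}$. An encouragement, as in Imai et al. (2013), is a nudge that acts on $v$ alone and whose effect is unknown. Level $0$ means no encouragement, and we write $f_v^j(c)$ for $f_v^j(c,0)$. A pair $(c,e)$ is a *cell*.

Each period thus follows an ordinary functional model, and interventions do not carry over to later periods. A steady node has the same table in every period. The washout is *perfect* if all nodes are steady.

### Experiments

Let $Z\supseteq A$ be the nodes that can be set directly. A *$k$-period experiment* specifies, for each period, values for some subset of $Z$ and an encouragement level for every other node. The unset nodes respond according to their tables, and their values form the *record*. The response of a node that has been set is not seen.

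A model is *positive* if every record has positive probability, apart from those that put two different values in one cell of a steady node. A quantity is *identified from $k$ periods* if it is the same in any two positive models that agree on all $k$-period experiments.

Randomized and adaptive designs add nothing to this definition. Under such a design, the probability of a record is a known factor times its probability in a fixed experiment.

### Path-Specific Effects as Nested Counterfactuals

A *proper causal path* is a directed path from $A$ to $Y$ with no treatment after its first node. Let $\pi$ be any set of such paths. Each treatment $v$ has distinct active and baseline values $a_v$ and $a'_v$.

Consider a directed path $\rho$ that ends in $Y$ and has no treatment after its first node $v$. Define a formal term $t(\rho)$ recursively by

$$
t(\rho)=
\begin{cases}
a_v & \text{if } v\in A,\ \rho\in\pi,\\
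a'_v & \text{if } v\in A,\ \rho\notin\pi,\\
f_v\big(t(u\to\rho):u\in \mathrm{pa}(v)\big) & \text{if } v\in V^*.
\end{cases}
$$

The counterfactual $Y(\pi)$ consists of the terms of the one-node paths at the outcomes, evaluated with the tables of the first period. For a single numerical outcome, the effect along $\pi$ is $E[Y(\pi)]-E[Y(a')]$. This is the path intervention of Shpitser and Tchetgen Tchetgen (2016). It agrees with the definition of Shpitser (2013) when $\pi$ is specified by a set of arrows.

The distinct terms at a node $v\in V^*$ are its *versions*, and $r_v$ is their number. In the third example, $M_1$ has two versions. A node with $r_v\ge2$ is a recanting witness. We call a version steady or noisy according to its node.

## Path-Specific Effects as Functions of Crossover Data

### The Recanting Graph

To observe a version in some period, we must supply its arguments. An argument that cannot be set, and is confounded with the version, has to be produced by its own mechanism in that period. The following definitions keep track of these requirements.

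**Definition 1 (demands and footprints).** A version $g$ of $v$ *demands* the term $g$ from $v$. From each parent of $v$ it demands the corresponding argument of $g$.

The *footprint* of $g$ is the smallest set of versions that contains $g$ and has the following property. If a member has an argument at a node that is in the same district and is not in $Z$, then that argument is also a member.

**Definition 2 (recanting graph).** Let $g,h$ be versions in the same district, possibly equal. They *clash* if a member of the footprint of $g$ and a member of the footprint of $h$ demand different terms from one node. They are *tied* if

1. they are versions of the same noisy node, or
2. their nodes are joined by a transient edge, or
3. one of them is noisy and lies in the footprint of the other.

The vertices of the *recanting graph* are the classes of the equivalence relation generated by ties. Two classes are adjacent if they contain clashing versions. A clash within a class is a loop.

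As usual, a $k$-coloring gives adjacent vertices different colors from $\{1,\dots,k\}$. A graph with a loop has no coloring.

**Theorem 3 (recanting graph criterion).**

*(a) If the recanting graph is $k$-colorable, the distribution of $Y(\pi)$ is identified from $k$ periods.*

*(b) Suppose every $v\in V^*$ has more than $r_v$ states. If the recanting graph is not $k$-colorable, the distribution of $Y(\pi)$ is not identified from $k$ periods. For a single numerical outcome, neither is the effect along $\pi$.*

The least number of periods is therefore the chromatic number of the recanting graph. A coloring is a schedule for the experiment, and equations (1) and (3) in the appendix give the identifying formula. If there is no recanting witness, part (b) applies already to binary variables, however large $k$ is.

For $k=1$, the criterion says that no two versions in a district make different demands on a node. A recanting district is a district in which two versions demand different values of a treatment. If there is none, induction along a topological order shows that every node has one version, so no other disagreement is possible. We thus recover the criterion of Shpitser (2013).

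Theorem 3 also settles the three examples.

- In the first, $M$ and $Y$ clash over $A$. If $M\in Z$ and the confounder is stable, the graph is a single edge. If $M\notin Z$, then $M$ is in the footprint of $Y$ and there is a loop. A transient confounder also gives a loop.
- In the second, the only edge joins $M_1$ and $M_2$, whatever $Z$ is.
- In the third, with perfect washout and $Z=V$, the graph contains a triangle. The remaining version $M_1(a')$ can share the color of $Y$. Exactly three periods are needed.

The criterion applies in the same way to longitudinal problems. In Figure 5(a) of Shpitser (2013), second-month toxicity $L_2$ and adherence $M_2$ are confounded. There $M_2$ demands the active second-month treatment, while its parent $L_2$ and its child $Y$ demand baseline. Two periods identify the effect through adherence if both $L_2$ and $M_2$ can be set and their confounder is stable. If any of these conditions fails, no number of periods does.

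Some condition on state spaces is needed in part (b), since a node can have more versions than it has parent configurations.

Encouragement is needed in part (a) only when a steady recanting witness outside $Z$ has a child in another district. It is never needed if $Z=V$, or if there is no witness. In the exceptional case it can be indispensable. Take perfect washout, $Z=A$, no confounding, and a node with versions $f_M(a,f_L(a))$ and $f_M(a,f_L(a'))$. Without encouragement, all periods with treatment $a$ have the same value of $L$, so two such cells of $M$ are never seen together.

### Mediation Without Cross-World Independence

So far, the entire response tables of different districts were independent. Single-world models assume independence only among responses to one common assignment of values (Robins & Richardson, 2010; Richardson & Robins, 2013). The next result gives the exact cost of dropping the stronger assumption.

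**Theorem 4 (single-world criterion).** *Suppose the washout is perfect. Let $\mathcal C$ be any class of joint laws for the tables that includes every full-support law with the following property: for each fixed assignment $x$ of values and $e$ of encouragements, the responses $f_v(x_{\mathrm{pa}(v)},e_v)$, $v\in V$, are independent.*

*Then Theorem 3 holds for $\mathcal C$, with the recanting graph computed as though $V^*$ were a single district. No encouragement is needed.*

The theorem covers both the single-world model of $\mathcal G$ and the class of all laws. So once the treatments can be set, single-world independence assumptions do not reduce the number of periods at all.

### Decomposing the Total Effect Path by Path

Take a single numerical outcome. Order all proper causal paths as $\rho_1,\dots,\rho_N$, and put $\pi_i=\{\rho_1,\dots,\rho_i\}$. Then

$$
E[Y(a)]-E[Y(a')]=\sum_{i=1}^N\big(E[Y(\pi_i)]-E[Y(\pi_{i-1})]\big).
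$$

We call this a *path decomposition*. Its $i$th term is the effect of switching on the one path $\rho_i$. In a linear model, this term is the treatment contrast times the product of the coefficients along $\rho_i$. The number of terms can be exponential in the number of mediators, but the number of periods need not be.

**Theorem 5 (nonparametric path analysis).** *Suppose the washout is perfect. Let $d$ be the size of the largest district, and $\ell$ the largest number of arrows on a proper causal path.*

*(a) If $Z=V$, there is a path decomposition all of whose terms are identified from $\min(d,\ell)+1$ periods. In the classes of Theorem 4, $\ell+1$ periods suffice.*

*(b) If $d=1$, two periods identify all terms of this decomposition, for every $Z\supseteq A$.*

*(c) For every $d$ there is a diagram with $\ell=d$, and finite state spaces, in which every path decomposition needs at least $(d+1)/2$ periods, even if $Z=V$.*

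The decomposition in (a) and (b) lists the paths in dictionary order, starting from the treatment.

### The Limits of Crossover Designs

Our last result shows that falling one period short can leave an effect entirely unknown, and that the required number can be large and hard to find.

**Theorem 6.**

*(a) Suppose the washout is perfect, there is one outcome, and every $v\in V^*$ has more than $2r_v$ states. If the recanting graph is not $k$-colorable, there are pairs of positive models that agree on all $k$-period experiments, and whose laws for $Y(\pi)$ have total variation distance arbitrarily close to $1$.*

*(b) Let $\pi$ be given as a list of paths. The criterion of Theorem 3 can be checked in polynomial time for $k\le2$. For each fixed $k\ge3$ it is NP-complete, even with no recanting witness and $Z=A$.*

*(c) Consider the complete directed acyclic graph on one treatment, $n$ ordered mediators and one outcome, with perfect washout and $Z=V$. The largest chromatic number over all $\pi$ is $\Theta(2^n/n)$, whatever the bidirected edges are.*

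## Conclusions

We have characterized the path-specific effects that crossover experiments identify, and the number of periods each requires. A recanting district shows that one period is too few. The recanting graph says whether more periods help, which variables must be set, and which disturbances must stay fixed. Although some effects need exponentially many periods, a well-chosen decomposition of the total effect into all its paths needs few. With perfect washout and mediators that can be set, it can also be had without cross-world independence.

The results assume that treatments can be assigned and that interventions do not carry over, and these assumptions need substantive support in each application. Three questions remain open: the exact number of periods when witnesses have very few states, the criterion in the exceptional case where encouragement is needed but unavailable, and the factor of two in Theorem 5.

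# Appendix

## Overview

We first prove soundness, Theorem 3(a), by turning a coloring into an experiment. We then prove completeness, Theorem 3(b), by constructing two models such that any record that distinguishes them yields a coloring. The remaining theorems follow.

Several ingredients come from earlier work. The expansion (1) follows Shpitser (2013) and Correa, Lee, and Bareinboim (2021). The recovery of a district factor from conditional probabilities is due to Tian and Pearl (2002). Hiding a sign in a parity along a bidirected tree goes back to the counterexamples of Shpitser and Pearl (2008) and Shpitser (2013), and is a form of secret sharing. Graphs of mutually unobservable potential outcomes are used for a different purpose, variance reduction under interference, by Kandiros et al. (2024).

### A Note on Notation

An assignment $x$ gives a value $x_g$ to each version $g$. We write $v(g)$ for the node of $g$, and $x_{\mathrm{in}(g)}$ for the values of its arguments, where treatment values stand for themselves. The versions making up $Y(\pi)$ are the *outcome versions*, and $x_Y$ lists their values. Every other version is an argument of some version. The point mass at a table $\varphi$ is $[\varphi]$, and $\mu_v$ is the uniform law on the tables of $v$.

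### The Soundness Proof

By induction along a topological order, the versions evaluate to $x$ exactly when $f^1_{v(g)}(x_{\mathrm{in}(g)})=x_g$ for every $g$. Different districts have no hidden parent in common, so

$$
p(Y(\pi)=y)=\sum_{x:\,x_Y=y}\ \prod_D q_D(x),\qquad
q_D(x)=p\Big(f^1_{v(g)}(x_{\mathrm{in}(g)})=x_g\ \text{ for all } g \text{ with } v(g)\in D\Big).
\tag{1}
$$

It suffices to identify $q_D(x)$ for fixed $D$ and $x$. Give each version $g$ the color $c(g)$ of its class. Let $S_j$ be the union of the footprints of the versions in $D$ of color $j$.

**Spreading the versions over the periods.** Consider a transient variable with children in $D$. By ties 1 and 2, all versions of those children have one color $j$. Exchange the draws of this variable in periods $1$ and $j$, and do the same for every such variable. This preserves the joint law of the hidden variables. Hence we may replace $f^1_{v(g)}$ by $f^{c(g)}_{v(g)}$ in the definition of $q_D(x)$.

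A noisy member of $S_j$ has color $j$ by tie 3, and a steady member has the same table in every period. Therefore

$$
q_D(x)=p\Big(f^j_{v(g)}(x_{\mathrm{in}(g)})=x_g\ \text{ for all } j \text{ and all } g\in S_j\Big).
\tag{2}
$$

**The experiment.** Since the coloring is proper, the members of $S_j$ demand at most one term from each node. Under $x$, this term gives a demanded value. In period $j$ we proceed as follows.

- Set every node of $Z$ that has no version in $S_j$ to its demanded value, or to any value if none is demanded. In particular, all treatments are set.
- Give encouragement $j$ to every unset node of $V^*\setminus D$.
- Give no encouragement to the nodes of $D$.

We keep only the record $z=(z_v^j)$ of the unset nodes of $V^*$. Order its entries by period, and topologically within a period. Let $E_{v,j}(z)$ be the event that the cell of $f_v^j$ selected by $z$ and the experiment contains $z_v^j$. Define

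$$
Q(z)=p\Big(\bigcap_{j}\ \bigcap_{v\in D\text{ unset in period }j}E_{v,j}(z)\Big).
$$

An initial segment of the record occurs exactly when the corresponding events $E_{v,j}(z)$ all occur. Events from different districts are independent. So if $p(z)>0$, the probability of $z_v^j$ given the earlier entries equals the probability of $E_{v,j}(z)$ given the earlier events of its own district. Multiplying over the entries in $D$ gives $Q(z)$.

**Summing out unused responses.** Call $(v,j)$ *spare* if $v\in D$ is unset in period $j$ and has no version in $S_j$. Such a node is not in $Z$. It is not a parent of the node of any member of $S_j$, since otherwise a version of it would lie in a footprint. Thus nothing is demanded from it.

Consider the records that meet all demands and take some fixed values at the undemanded entries outside $D$. They differ only at spare entries. For each of them, the events at the non-spare entries in $D$ are exactly those in (2). Given any tables, exactly one of these records satisfies the events at the spare entries, as we see by filling in those entries in order. Hence the sum of $Q(z)$ over these records is $q_D(x)$.

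If one of these records puts two values in a cell of a steady node of $D$, then $Q(z)=0$, and we discard it. Each remaining record has positive probability, because the distinct encouragements ensure that no cell outside $D$ is used twice. Summing over the remaining records,

$$
q_D(x)=\sum_z\ \prod_{j=1}^k\ \prod_{v\in D\text{ unset in period }j}p\big(z_v^j\mid\text{earlier entries of }z\big).
\tag{3}
$$

This proves Theorem 3(a). $\square$

Encouragement served only to prevent two values from landing in one cell of an unset steady node outside $D$. If such a node has one version, or has no child in $D$, we can instead give it the same value in every period of $z$. This justifies the remark on encouragement that follows Theorem 3.

### The Completeness Proof

At each $v\in V^*$, reserve a state called $0$. Give its versions distinct nonzero values $x_g^*$. The *cell of $g$* is $(x^*_{\mathrm{in}(g)},0)$. Distinct versions of a node differ in some argument, so they have distinct cells.

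Let $b=(b_g)$ assign a bit to each version of $v$. Define $\varphi_v^b$ to be the table with $x_g^*$ in the cell of $g$ whenever $b_g=1$, and $0$ in every other cell. Put

$$
\delta_v=\sum_b(-1)^{r_v-\sum_g b_g}\,[\varphi_v^b].
$$

This signed measure gives mass zero to any event whose indicator, on these tables, does not depend on some bit $b_g$. In particular, its total mass is zero.

**Lemma 7.** *Suppose each $v\in V^*$ has a table $\varphi_v^b$. Then $Y(\pi)=x_Y^*$ if and only if all bits equal $1$.*

*Proof.* If all bits are $1$, each version $g$ evaluates to $x_g^*$ by induction. Conversely, the value $x_g^*$ occurs only in the cell of $g$, and only if $b_g=1$. So if $g$ evaluates to $x_g^*$, then $b_g=1$, and each version $h$ among its arguments evaluates to $x_h^*$. Starting from the outcome versions, this reaches every version. $\square$

In each construction below, the two models differ on a set of nodes $D$. All other nodes have independent tables, with the same law in both models. For $v\in V^*\setminus D$ this law is $(1-\eta)[\varphi_v^{1\cdots1}]+\eta\mu_v$, with $\eta>0$ small. For $v\notin V^*$ it is $\mu_v$. These tables are drawn once at steady nodes, and in every period at noisy nodes.

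**Lemma 8.** *Suppose the laws of the first-period tables on $D$ differ between the two models by $\gamma\bigotimes_{v\in D}\delta_v$, where $\gamma\ne0$. For small enough $\eta$, the models disagree on the law of $Y(\pi)$. For a single numerical outcome, they disagree on its mean.*

*Proof.* At $\eta=0$, Lemma 7 shows that the probabilities of $Y(\pi)=x_Y^*$ differ by $\gamma$. A single outcome has one version, so on the tables involved it takes only the values $0$ and $x_Y^*$. The two laws then differ by $\gamma$ at $x_Y^*$ and by $-\gamma$ at $0$, and their means differ. Both conclusions persist for small $\eta$ by continuity. $\square$

The baseline mean $E[Y(a')]$ is determined by one period. It therefore remains to find positive models as in Lemma 8 that agree on all $k$-period experiments.

**A noisy witness.** Suppose a noisy node $v$ has $r_v\ge2$. Take $D=\{v\}$, and draw its table independently in each period from $\mu_v\pm\varepsilon\delta_v$, with $\varepsilon$ small. A record consults at most one cell of each $f_v^j$. The content of that cell depends on at most one bit, so its law is the same for both signs. The models are positive and agree on all experiments.

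From now on, every noisy node has one version. Choose a district $D$ whose part of the recanting graph is not $k$-colorable.

**Hidden signs.** Take a spanning forest of the transient edges in $D$, and extend it by stable edges to a spanning tree of $D$. Put an independent uniform sign on each tree edge, stable or transient according to the edge.

Let $s_v$ be the product of the stable signs at $v$. Let $t_v^j$ be the product of the transient signs at $v$ in period $j$. Empty products equal $1$. At one chosen node, multiply $s_v$ by a constant $\sigma\in\{+1,-1\}$. The two values of $\sigma$ give the two models.

**Steady nodes.** Given the signs, a steady $v\in D$ draws its table from $\mu_v+\varepsilon s_v\delta_v$. We put $B_v=\mu_v$ and $\Delta_v=\delta_v$.

**Noisy nodes.** For a noisy $v\in D$, consider

$$
\lambda_{\alpha,\beta,t}=(1-\alpha)[\varphi_v^0]+\alpha\mu_v+\beta t\,\delta_v,\qquad t=\pm1.
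$$

For $\alpha\in[1/2,1]$ and small $|\beta|$, this is a probability law with full support. Choose a product grid $\Lambda$ in this range, with $k+1$ values of $\alpha$ and $k+1$ values of $\beta$, the latter symmetric about zero. By polynomial interpolation, there are real weights $w$ such that

$$
\sum_{(\alpha,\beta)\in\Lambda}w(\alpha,\beta)\,P(\alpha,\beta)=\frac{\partial P}{\partial\beta}(0,0)
$$

for every polynomial $P$ of degree at most $k$. Taking $P=1$ shows that the weights sum to zero.

The node draws $(\alpha,\beta)$ once, with probability $|\Lambda|^{-1}+\varepsilon s_vw(\alpha,\beta)$. In each period $j$ it then draws its table independently from $\lambda_{\alpha,\beta,t_v^j}$. Given the signs, the law of its $k$ tables is $B_v+\varepsilon s_v\Delta_v$, where

$$
B_v=\frac1{|\Lambda|}\sum_{(\alpha,\beta)\in\Lambda}\ \bigotimes_{j=1}^k\lambda_{\alpha,\beta,t_v^j},
\qquad
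\Delta_v=\sum_{j=1}^k t_v^j\ [\varphi_v^0]^{\otimes(j-1)}\otimes\delta_v\otimes[\varphi_v^0]^{\otimes(k-j)}.
$$

Negating all the $t_v^j$ negates $\Delta_v$. It leaves $B_v$ unchanged, by the symmetry of the grid.

All these draws use private errors of the permitted kinds. For small $\varepsilon>0$, both models are well defined and positive.

**The difference between the models.** The joint law of the tables on $D$ is the expectation, over the signs, of

$$
\bigotimes_{v\in D}(B_v+\varepsilon s_v\Delta_v).
$$

Expand this product. Suppose a term uses $\Delta$ at exactly one endpoint of a tree edge. Negating the sign on that edge, in all periods, negates the term, so its expectation is zero. Only the term with all $B_v$ and the term with all $\Delta_v$ remain. The first does not involve $\sigma$, and $\prod_v s_v=\sigma$. The two laws thus differ by $2\varepsilon^{|D|}E[\bigotimes_v\Delta_v]$.

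Expanding the sums $\Delta_v$ amounts to choosing a period $j(v)$ for each noisy node. The expectation of $\prod_v t_v^{j(v)}$ is $1$ if $j(\cdot)$ is constant along the transient tree edges, and $0$ otherwise. Call such a choice *admissible*. By the choice of tree, it is then constant along every transient edge in $D$.

We conclude that the difference is

$$
2\varepsilon^{|D|}\sum_{j(\cdot)\text{ admissible}}\ \sum_b(-1)^{\#\{g:\,b_g=0\}}\,\big[\Phi^{j(\cdot),b}\big].
\tag{4}
$$

Here $b$ ranges over the bits of all versions in $D$. In the array of tables $\Phi^{j(\cdot),b}$, a steady node has $\varphi_v^b$ in every period. A noisy node has $\varphi_v^b$ in period $j(v)$, and the all-zero table $\varphi_v^0$ in the others.

On first-period tables, a choice with some $j(v)\ne1$ contributes zero, since the bit of $v$ does not matter. The first-period margin of (4) is therefore $2\varepsilon^{|D|}\bigotimes_v\delta_v$, and Lemma 8 applies.

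**Lemma 9.** *If some record of a $k$-period experiment has different probabilities in the two models, then the part of the recanting graph belonging to $D$ is $k$-colorable.*

*Proof.* The record prescribes the contents of certain cells. Tables outside $D$ are independent of those in $D$, and have the same law in both models. So (4) gives nonzero mass to the prescriptions on $D$. Fix an admissible $j(\cdot)$ whose inner sum gives them nonzero mass.

Call a version $g$ in $D$ *present* in period $j$ if its node is unset in that period and consults the cell of $g$. An alternating sum vanishes if its summand does not depend on some bit. Hence every steady version is present in some period, and every noisy version $g$ is present in period $j(v(g))$. Let $c(g)$ be such a period, with $c(g)=j(v(g))$ for noisy $g$.

The prescriptions also agree with at least one array $\Phi^{j(\cdot),b}$. This has three consequences for an unset node $v\in D$ in period $j$.

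(i) If its version $g$ is present, its value is $x_g^*$ or $0$.

(ii) If its value is $x_h^*$, then its version $h$ is present.

(iii) If it is noisy and its value is nonzero, then $j=j(v)$.

Suppose $g$ is present in period $j$, and $h$ is an argument of $g$ at a node $u\in D\setminus Z$. Then $u$ is unset and has the value $x_h^*$. By (ii), $h$ is present in period $j$. By (iii), $c(h)=j$ if $h$ is noisy. Iterating, the whole footprint of $g$ is present in period $c(g)$, and its noisy members have color $c(g)$.

Thus $c$ respects tie 3. It respects tie 2 by admissibility, and tie 1 because noisy nodes have one version. So $c$ is constant on classes.

Finally, versions present in the same period cannot demand different terms from a node $u$.

- If both demands are for arguments, the value of $u$ in that period determines both terms.
- If both versions belong to $u$, the cell that $u$ consults determines both.
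- If one is a version $g$ of $u$ and the other has argument $h$ at $u$, then $u$ has the nonzero value $x_h^*$, and (i) gives $h=g$.

Hence versions of the same color do not clash, and $c$ is a coloring. $\square$

By the choice of $D$, the two models agree on all $k$-period experiments. This proves Theorem 3(b). $\square$

### Remaining Proofs

**Proof of Theorem 4.** For soundness, take $D=V^*$ in the soundness proof. Equations (1) and (2) then hold for any joint law of steady tables. There are no nodes to encourage, and $Q(z)=p(z)$. So $q_D(x)$ is a sum of record probabilities.

For completeness, give the tables on $V^*$ the laws

$$
\bigotimes_{v\in V^*}\mu_v\ \pm\ \varepsilon\bigotimes_{v\in V^*}\delta_v,
$$

and give the other nodes independent uniform tables. These laws have full support for small $\varepsilon$.

A fixed assignment $(x,e)$ selects one cell at each node. If these included the cells of all versions, every node would have one version and all demands on treatments would agree. The recanting graph would then have no edges or loops, contrary to assumption. So the cell of some version is missed, and the perturbation has zero margin on the selected cells. The selected responses are independent and uniform, and both laws belong to $\mathcal C$.

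Lemmas 8 and 9, with $D=V^*$, use only the form of the difference between the two laws. They finish the proof. $\square$

**Proof of Theorem 5(a) and (b).** Order $A\cup V^*$ by listing the treatments first and then $V^*$ topologically. The outcome comes last. List the proper causal paths in the dictionary order of their node sequences. The term $E[Y(\pi_0)]$ is the baseline mean, so fix $i\ge1$ and write $\rho_i=(p_0,\dots,p_m)$. A path belongs to $\pi_i$ if it equals $\rho_i$, or has an earlier node at the first position where the two differ.

For a path $\rho$ starting at $v$, the term $t(\rho)$ is determined by which paths from $A$ to $v$ become members of $\pi_i$ when extended by $\rho$. Unless such a path is an initial segment of $\rho_i$, the answer does not depend on $\rho$. So each node off $\rho_i$ has at most one term. The node $p_s$ has at most two, $p_s^+$ and $p_s^-$, according to whether the extension of $(p_0,\dots,p_s)$ is in $\pi_i$.

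Let $g$ be a version of a child $u$ of $p_s$. By the dictionary order, its argument at $p_s$ is $p_s^+$ if $u$ precedes $p_{s+1}$, or if $g=p_{s+1}^+$. Otherwise it is $p_s^-$.

For $0\le s<m$, give color $s$ to $p_{s+1}^+$ and to the versions of all nodes strictly between $p_s$ and $p_{s+1}$. Give one additional color to all versions $p_s^-$.

On $\rho_i$, a version of color $s$ can demand only $p_s^+$, $p_{s+1}^+$, and the terms $p_r^-$ with $r<s$. A version of the additional color can demand only minus terms. Versions of equal color therefore make compatible demands.

With perfect washout there are no ties. If $Z=V$ or $d=1$, every footprint is a singleton, so this is a coloring. It uses at most $\ell+1$ colors, and remains proper if $V^*$ is treated as one district. Each node has at most one version outside the additional color, so each district uses at most $d+1$ colors. Colors can be renamed separately in each district. Theorems 3(a) and 4 now give the claims. $\square$

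**Proof of Theorem 5(c).** Take the complete directed acyclic graph on $v_0,\dots,v_d$, with treatment $v_0$ and outcome $v_d$. Let $v_1,\dots,v_d$ form one district, and give each more than $2^d$ states.

Suppose all terms of a path decomposition are identified from $k$ periods. Then so are their partial sums. By Theorem 3(b), the recanting graph of every $\pi_i$ is $k$-colorable. Let $\pi$ and $\pi'$ be the consecutive sets that differ by the longest path $(v_0,\dots,v_d)$, and fix a $k$-coloring for each.

A version demands a term from its own node and from every earlier node. So the compatible demands of one color form a *word*, consisting of a term for $v_0$, a term for $v_1$, and so on up to some node. The argument list of each version of that color is a prefix of this word. The two colorings give at most $2k$ words.

Let $g_s$ and $g_s'$ be the terms of the path $(v_s,\dots,v_d)$ under $\pi$ and $\pi'$. We have $g_0\ne g_0'$. The terms $g_{s+1}$ and $g'_{s+1}$ have the same arguments at $v_0,\dots,v_{s-1}$, because the paths that determine those arguments skip $v_s$. Their last arguments are $g_s$ and $g_s'$, which differ by induction.

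Thus for each $s=0,\dots,d-1$, two of the words agree in their first $s$ letters and differ in the next. The tree of prefixes of the words branches at $d$ different depths, so it has at least $d+1$ leaves. Each leaf is one of the words, and hence $2k\ge d+1$. $\square$

**Proof of Theorem 6(a).** At each node of $V^*$, reserve a state $0$, and two states $(g,0)$ and $(g,1)$ for each version $g$. Call the two coordinates the *tag* and the *bit*. Let each non-outcome version choose one version that has it as an argument. These choices form a tree rooted at the outcome version.

For bits $\xi=(\xi_g)$, define a table $\psi_v^\xi$ as follows. Consider an unencouraged cell whose tags and treatment values are the arguments of a version $g$. That cell holds the state with tag $g$ and bit

$$
\xi_g+\sum_{h\text{ chose }g}(\text{the bit of the parent }v(h))\pmod 2.
$$

All other cells hold $0$. With these tables, every version evaluates to a state with its own tag, and the bit of $Y(\pi)$ is the parity of all the $\xi_g$.

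Choose a district $D$ that is not $k$-colorable, and signs $s_v$ as in the completeness proof. Each node of $V^*$ independently takes a uniform table with probability $\eta$, and otherwise takes $\psi_v^\xi$. For $v\notin D$ we use $\xi=0$. For $v\in D$, the bits are uniform subject to $(-1)^{\sum_g\xi_g}=s_v$. Nodes outside $V^*$ have uniform tables.

Both models are positive. With probability at least $(1-\eta)^{|V^*|}$, the outcome bit is $0$ when $\sigma=1$, and is $1$ when $\sigma=-1$. So the total variation distance tends to $1$ as $\eta\to0$.

Given the signs, the law at $v\in D$ is a fixed measure plus $s_v$ times a multiple of $\sum_\xi(-1)^{\sum_g\xi_g}[\psi_v^\xi]$. As before, the two models differ on $D$ by a multiple of the product of these alternating sums.

Call $g$ present when its node is unset and consults one of the cells just described for $g$. A record that distinguishes the models must have every version in $D$ present in some period, and must agree on $D$ with some tables $\psi_v^\xi$. Under those tables, an unset node has tag $g$ exactly when $g$ is present. The argument of Lemma 9, with tags in place of values, then gives a $k$-coloring. So no such record exists. $\square$

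**Proof of Theorem 6(b).** A path that is not a final segment of a member of $\pi$ has the all-baseline term. So the number of versions is at most $|V|$ plus the total length of the list $\pi$. Processing the nodes in topological order and merging equal argument lists, we can build the recanting graph in polynomial time. This gives membership in NP, and a polynomial algorithm for $k\le2$.

For hardness, let $H$ be any simple graph. Create an outcome $y$, and a mediator $m_u\to y$ for each vertex $u$. For each edge $e=uv$, create a treatment with arrows into $m_u$ and $m_v$, and a stable edge $m_u\leftrightarrow m_v$. Put exactly one of the two paths from this treatment in $\pi$.

Every node has one version, and all footprints are singletons even when $Z=A$. The recanting graph is $H$ together with an isolated vertex. Deciding $k$-colorability is NP-complete for each fixed $k\ge3$ (Garey & Johnson, 1979). $\square$

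**Proof of Theorem 6(c).** The count is the familiar one for ordered decision diagrams (Wegener, 2000). There are $2^{i-1}$ paths from the treatment to the $i$th mediator, and $2^{n-i}$ paths from that mediator to the outcome. A version corresponds to a subset of the former, and each of the latter selects one version. So this mediator has at most

$$
\min\big(2^{2^{i-1}},\,2^{n-i}\big)
$$

versions. For any one $i$ this number is attained, since the subsets can be chosen freely.

Versions of one node clash pairwise. Taking the least $i$ with $2^{i-1}\ge n$ gives a clique of size $2^{n-i}>2^n/(4n)$.

Conversely, there are no loops, so the chromatic number is at most the total number of versions. Mediators with $2^i\le n$ contribute at most $n2^{n/2}$ in all. The others contribute at most $2^{n+1}/n$, and the outcome contributes one. The total is $O(2^n/n)$. $\square$
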